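# On the capacity of limited precision threshold networks for random patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many random patterns can be classified by a strictly layered threshold network of unrestricted size whose weights and thresholds are integers in $[-p,p]$. For independent uniform patterns in the unit cube of $\mathbb R^n$ with random labels, the answer is $(p+1)^{(1+o(1))n(n+1)/2}$, regardless of how $n+p$ tends to infinity. In particular, the weights $-1,0,1$ handle $2^{(1/2+o(1))n^2}$ patterns and no more. For fixed $n$ and overlapping classes with Riemann integrable densities, the paper also gives the exact limit law of the smallest range that solves a problem with $m$ patterns. This range has order $(m^2\ln^n m)^{1/(n(n+1))}$, with an explicit constant and Fréchet fluctuations. In that setting, the bound based on the minimum distance between classes overestimates the number of bits per weight by an asymptotic factor of $n+1$. The proofs relate the cells cut out by integer hyperplanes to chains of rational subspaces.

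**Keywords:** Integer weights; Threshold networks; Capacity; Random patterns; Geometry of numbers

## 1. Introduction

A threshold neuron with integer weights in $[-p,p]$ can implement only finitely many hyperplanes. If none of them passes between two patterns of opposite classes, a strictly layered network cannot solve the problem, whatever its size. The weight range therefore limits what can be learned independently of the architecture and the training algorithm.

Draghici (2002) studied this limit in the worst case. For patterns in the unit cube whose classes are at distance at least $d$, he obtained the sufficient range $\sqrt n/(2d)$. His experiments showed that it can be far too large: a data set for which the formula gave about 37 was solved with $p=5$. He suggested that close pairs rarely occupy unfavorable positions, and proposed a heuristic statistical correction. This left open the range that a typical problem actually requires.

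This paper answers that question for random patterns (Table 1). Proposition 1 finds the capacity exponent for uniform patterns with random labels, at all relative sizes of $n$ and $p$. Proposition 2 finds the limit distribution of the required range for overlapping classes in a fixed dimension.

**Table 1.** Weight range for strictly layered threshold networks of unrestricted size

| Patterns | Result | Source |
|---|---|---|
| Arbitrary, classes at distance $d$ | $p\ge\sqrt n/(2d)$ suffices | Draghici (2002) |
| $m$ random, overlapping classes, $n$ fixed | The bound above has order $m^{2/n}$ | $d$ has order $m^{-2/n}$ |
| The same | The least $p$ has order $(m^2\ln^n m)^{1/(n(n+1))}$ | Proposition 2 |
| $m$ uniform, random labels, $n+p\to\infty$ | Transition at $m=(p+1)^{(1+o(1))n(n+1)/2}$ | Proposition 1 |

## 2. Existing work

The weights needed by one threshold gate on Boolean inputs were studied by Håstad (1994). Gutfreund and Stein (1990) calculated capacities of one neuron with discrete weights, which are linear in $n$. More recent work establishes approximation and representation results for quantized networks (Güntürk & Li, 2021; Park, Park, & Hwang, 2024). It uses continuous activations or inputs on a fixed grid, and does not address the resolution of integer hyperplanes on real data. Har-Peled and Jones (2020) estimated how many hyperplanes separate random points when the coefficients are unrestricted.

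The *number* of cells in arrangements of integer hyperplanes has been studied through threshold functions (Zuev, 1989; Alekseyev, Basova, & Zolotykh, 2015). Our problem depends on their *volumes*, which are very unequal. For $n=1$, the cells are Farey intervals, and the sum of their squared lengths is asymptotic to $12\pi^{-2}p^{-2}\ln p$ (Hall, 1970). This is the closest earlier result. We know of no counterpart for $n\ge2$.

Several techniques are borrowed. Induction on coordinates for counting rational subspaces goes back to Schmidt (1968). Subspaces of least covolume come from the canonical filtration of a lattice (Grayson, 1984). We follow them along a family of norms, as in the parametric geometry of numbers (Schmidt & Summerer, 2009), and apply the reverse Minkowski theorem (Regev & Stephens-Davidowitz, 2024). Lemma 6 is related to corank estimates for random matrices (Hunter, Kwan, Sauermann, & Sawhney, 2025), but we need the sharp exponent for a whole chain of subspaces. The counting of flags by Eisenstein series follows Franke, Manin and Tschinkel (1989).

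## 3. Definitions and general considerations

We write

$$N=n+1,\qquad q=p+1,\qquad W=\{-p,\dots,p\}^N,\qquad Q=[-1,1]^n,\qquad \tilde x=(1,x),$$

where $n,p\ge1$. The Euclidean norm is $|\cdot|$. Constants $C$ are absolute, while $C_n$ may depend on $n$.

A *neuron* outputs 1 if its weighted input sum plus its threshold is positive, and 0 otherwise. A *network of range $p$* has integer weights and thresholds in $[-p,p]$, and each layer reads only the preceding one. Its width and depth are unrestricted.

**Definition.** Two patterns $x,y$ are *confused* if $w\cdot\tilde x$ and $w\cdot\tilde y$ have the same sign for all $w\in W$. The equivalence classes are *cells*. The Lebesgue measure of the set of confused pairs in $Q\times Q$ is denoted by $\kappa$.

**Definition.** The *height* $H(U)$ of a rational subspace $U\subseteq\mathbb R^i$ is the covolume of $U\cap\mathbb Z^i$ in $U$, with $H(0)=1$.

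Heights are at least 1, and

$$H(U\cap U')\,H(U+U')\le H(U)\,H(U').\tag{1}$$

For $U\subseteq U'$, the quotient of the two lattices has covolume $H(U')/H(U)$. Its dual, which is the annihilator of $U$ in the dual of the larger lattice, has the reciprocal covolume. Eq. (1) and these two formulas hold for covolumes in any Euclidean lattice.

**Definition.** A *flag* is a sequence of subspaces $0=V_0\subset V_1\subset\dots\subset V_N=\mathbb R^N$ with $\dim V_k=k$. The flag $F(z)$ of a vector $z$ is constructed as follows. Choose $w_k\in W\setminus V_{k-1}$ minimizing $|w_k\cdot z|$, breaking ties in a fixed order, and put

$$V_k=V_{k-1}+\mathbb Rw_k,\qquad \delta_k(z)=|w_k\cdot z|.$$

**Definition.** A lattice is *sparse* if all its sublattices have covolume at least 1. For a lattice $L$ with norm $\|\cdot\|$, put $\rho_\sigma(L)=\sum_{v\in L}e^{-\pi\|v\|^2/\sigma^2}$.

Besides Poisson summation and Minkowski's second theorem, we use four published results.

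**(A)** (Regev & Stephens-Davidowitz, 2024). A sparse lattice $L$ of rank at most $N$ satisfies $\rho_{1/T}(L)\le3/2$, where $T=10(\log_2N+2)$. Hence it has at most $\frac32e^{\pi T^2R^2}$ points of norm at most $R$.

**(B)** (Banaszczyk, 1995). If $\psi$ is a linear functional of norm at most 1, the points of $L$ with $|\psi|\ge\theta\sigma$ contribute at most $2e^{-\pi\theta^2}\rho_\sigma(L)$ to $\rho_\sigma(L)$.

**(C)** (Langlands, 1966; Franke et al., 1989). For $g\in SL_N(\mathbb R)$ and a rational flag $F$, let $D_k(g,F)$ be the covolume of $g(V_k\cap\mathbb Z^N)$. The following series converges when all $s_k>0$, and

$$\lim_{s\to0^+}s_1\cdots s_n\sum_F\prod_{k=1}^nD_k(g,F)^{-2-s_k}=c_N:=\frac1{\xi(2)\cdots\xi(N)},$$

where $\xi(t)=\pi^{-t/2}\Gamma(t/2)\zeta(t)$.

**(D)** (Arratia, Goldstein, & Gordon, 1989). Let $X_\alpha$ be finitely many indicators with means $\pi_\alpha$. Suppose that each $X_\alpha$ is independent of the family indexed outside a set $B_\alpha\ni\alpha$. Then

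$$\Big|\Pr\Big(\sum X_\alpha=0\Big)-e^{-\sum\pi_\alpha}\Big|\le\sum_\alpha\sum_{\beta\in B_\alpha}\pi_\alpha\pi_\beta+\sum_\alpha\sum_{\beta\in B_\alpha\setminus\{\alpha\}}\mathbb E X_\alpha X_\beta .$$

## 4. General considerations

A two-class problem is solvable in range $p$ exactly when no two patterns of opposite classes are confused. Indeed, confused patterns have identical first-layer outputs. Conversely, put all neurons of $W$ in the first layer. Later layers can compute any Boolean function of their outputs using the copy, NOT and AND gates $u>0$, $1-u>0$ and $u+v-1>0$.

We therefore face a birthday problem. Roughly $(2p+1)^N$ hyperplanes can produce roughly $(2p+1)^{nN}$ cells. If the cells had equal volumes, the capacity would be about $(2p+1)^{nN/2}$.

Some cells, however, are very large. Put $S_k=x_k+\dots+x_n$ and consider the simplex

$$\Delta=\{x:\ 1>qS_1>q^2S_2>\dots>q^nS_n>0\},\qquad \operatorname{vol}\Delta=\frac{q^{-nN/2}}{n!}.\tag{2}$$

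It lies in $[0,1/2]^n$. On $\Delta$, each coordinate of $\tilde x$ exceeds $p$ times the sum of the later ones. The sign of $w\cdot\tilde x$ is then the sign of the first nonzero entry of $w$, so $\Delta$ lies in one cell. We will prove that this one cell determines the exponent of $\kappa$.

Two observations are used throughout. First, if $x,y$ are confused and $z=\tilde x+\tilde y$, then

$$|w\cdot\tilde x|\le|w\cdot z|\quad\text{and}\quad|w\cdot\tilde y|\le|w\cdot z|\qquad(w\in W).\tag{3}$$

The same holds for three mutually confused patterns and their sum. Second, for measurable $A\subseteq Q$,

$$\operatorname{vol}_nA=N\operatorname{vol}_N\{t\tilde x:\ x\in A,\ 0\le t\le1\}.\tag{4}$$

## 5. Main results

### 5.1. Theoretical limits

After three preparatory lemmas, we bound $\kappa$ in three regimes: fixed dimension, large dimension with large range, and large dimension with small range.

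**Lemma 1.** *If $w_1,\dots,w_n\in\mathbb Z^N$ are linearly independent, the set $\{x\in Q:|w_k\cdot\tilde x|\le\eta_k\text{ for all }k\}$ has volume at most $N2^N\prod\eta_k$.*

**Proof.** Complete the $w_k$ to a basis with a coordinate vector. The determinant is a nonzero integer. The cone in Eq. (4) therefore lies in a parallelepiped of volume at most $2^N\prod\eta_k$. ∎

Let $r$ be the law of $u-u'$, where $u,u'$ are independent and uniform in $\{0,\dots,p\}^N$. It is supported on $W$. Its coordinates are independent, and each takes any given value with probability at most $1/q$. For a vector with such coordinates,

$$\Pr(\text{it lies in a given affine subspace of codimension }c)\le q^{-c},\tag{5}$$

because some $c$ coordinates are determined by the others (Odlyzko, 1988).

**Lemma 2.** *If $\|z\|_\infty\le3$ and $V$ is a proper subspace, then*

$$r\{w\notin V:\ |w\cdot z|\le12Np\,r(V)\}\ge r(V).$$

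**Proof.** We have $0<r(V)\le1/2$. The values $u\cdot z$ lie in an interval of length $3Np$. Divide it into $M=\lfloor1/(2r(V))\rfloor\ge1/(4r(V))$ equal parts. By Cauchy–Schwarz, $u\cdot z$ and $u'\cdot z$ fall in the same part with probability at least $1/M\ge2r(V)$. Now discard the event $u-u'\in V$. ∎

For a chain $E$ of rational subspaces $0=E_0\subsetneq\dots\subsetneq E_J=\mathbb R^i$, define

$$b_l=\dim E_l-\dim E_{l-1},\qquad \omega(E)=\prod_{l=1}^J\big(H(E_{l-1})H(E_l)\big)^{-b_l}.$$

**Lemma 3.** *Let $\Sigma_i$ be the sum of $\omega(E)$ over all chains in $\mathbb R^i$ whose heights are at most $q^N$. Then $\Sigma_N\le C^{N^2}(\log_2q)^N$.*

**Proof.** Since $\Sigma_1=1$, it suffices to show that $\Sigma_i\le C^N(\log_2q)\Sigma_{i-1}$ for $2\le i\le N$.

Put $E'_l=E_l\cap\mathbb R^{i-1}$. By Eq. (1), the heights do not increase. Let $t$ be the first index with $E_t\ne E'_t$. The chain $E'$ has the same steps $b_l$, except that $b_t$ decreases by one. A step of size zero can be deleted without changing $\omega(E')$. Given the resulting chain, there are at most $2N$ ways to locate step $t$.

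There is a unique $u\in\mathbb Q^{i-1}$ orthogonal to $E'_t$ such that $E_l=E'_l+\mathbb R(u,1)$ for $l\ge t$. Let $u_l$ and $M_l$ be the projections of $u$ and $\mathbb Z^{i-1}$ onto the orthogonal complement of $E'_l$. Let $d_l$ be the order of $u_l$ modulo $M_l$, and put $y_l=\sqrt{1+|u_l|^2}$. Then $H(E_l)=H(E'_l)d_ly_l$, so

$$\omega(E)\le\frac{\omega(E')}{H(E'_t)}\prod_{l=t}^{J-1}(d_ly_l)^{-b_l-b_{l+1}}.\tag{6}$$

Fix the $d_l$ and powers of two $R_l\ge1$. We count the $u$ with $R_l\le y_l<2R_l$. The torus $\mathbb R^{i-1}/(E'_l+\mathbb Z^{i-1})$ maps onto the next one, and the kernel is a torus of dimension $b_{l+1}$. Each fiber has at most $d_l^{b_{l+1}}$ points of order dividing $d_l$. Thus $u$ lies in one of at most $\prod d_l^{b_{l+1}}$ cosets of $M_t$.

Let $u^{(l)}$ be the component of $u$ in $E'_{l+1}\cap(E'_l)^\perp$. The Gaussian $\exp(-\pi\sum|u^{(l)}|^2/R_l^2)$ is at least $e^{-4\pi N}$ at each point being counted. The lattice $M_t$ has covolume $1/H(E'_t)$, and its dual lies in $\mathbb Z^{i-1}$. By Poisson summation, the sum of the Gaussian over a coset is at most

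$$H(E'_t)\prod R_l^{b_{l+1}}\cdot\rho_1(\mathbb Z^{i-1})\le2^NH(E'_t)\prod R_l^{b_{l+1}}.$$

By Eq. (6), these $u$ contribute at most $C^N\omega(E')\prod(d_lR_l)^{-1}$ in total.

Summing over the $R_l$ costs a factor $2^N$. Since $d_{l+1}$ divides $d_l$, we can write $d_l=c_lc_{l+1}\cdots c_{J-1}$ with integers $c_l\le q^N$. Then $\prod d_l=c_tc_{t+1}^2c_{t+2}^3\cdots$, so summing over the $d_l$ costs at most $(1+N\ln q)\zeta(2)^N$. ∎

For a flag, let $e_k$ be a unit vector in $V_k\cap V_{k-1}^\perp$. For a rational flag, put

$$D_k=H(V_k),\qquad a_k=D_k/D_{k-1},\qquad \ell_k=p^{k-N}/D_k .$$

The values of $w\cdot e_k$ on $V_k\cap\mathbb Z^N$ form the group $a_k\mathbb Z$, and

$$a_k\ell_k=p\,\ell_{k-1},\qquad \ell_1\cdots\ell_n=\frac{p^{-nN/2}}{D_1\cdots D_n}.\tag{7}$$

**Lemma 4.** *Let $\|z\|_\infty\le3$ and $F=F(z)$. Then $a_k\le\sqrt Np$ for all $k$. Every $x\in Q$ satisfying $|w\cdot\tilde x|\le|w\cdot z|$ on $W$ belongs to*

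$$B_F=\{x\in Q:\ |e_k\cdot\tilde x|\le C_n\ell_k,\ 1\le k\le n\},$$

*and $\operatorname{vol}B_F\le C'_n\,\ell_1\cdots\ell_n$.*

**Proof.** We have $a_k\le|w_k\cdot e_k|\le\sqrt Np$, and hence $\ell_{k-1}\le\sqrt N\ell_k$. Choosing the coordinates along $e_k,\dots,e_1$ in turn gives

$$|W\cap V_k|\le\prod_{j\le k}(1+2\sqrt Np/a_j)\le C_np^k/D_k.$$

Thus $r(V_k)\le C_n\ell_k$, and Lemma 2 gives $\delta_k(z)\le C_np\ell_{k-1}$. By induction on $k$, enlarging the constant at each step,

$$a_k|e_k\cdot\tilde x|\le\delta_k(z)+\sqrt Np\sum_{j<k}|e_j\cdot\tilde x|\le C_np\ell_{k-1}=C_na_k\ell_k .$$

The volume bound follows from Eq. (4). ∎

**Lemma 5.** *If $n\to\infty$ and $\ln q\ge(\ln n)^{1/4}$, then $\kappa\le q^{-(1-o(1))n^2}$.*

**Proof.** Use $x$ and the midpoint $v=(x+y)/2$ as variables. Eq. (3) and Lemma 1 give

$$\kappa\le C^n\int_Q\prod_{k=1}^n\delta_k(\tilde v)\,dv.\tag{8}$$

Put $\lambda=p/\ln^2n=q^{1-o(1)}$ and $f(U)=\lambda^{\dim U}/H(U)$. Fix $v$, and let $z=\tilde v/|\tilde v|$. For $s=0,\dots,N$, consider the decreasing family of norms

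$$\|w\|_s^2=\lambda^{-2}\big(|w|^2+\lambda^{2(N-s)}(w\cdot z)^2\big).$$

If $z_U$ is the orthogonal projection of $z$ on $U$, the covolume of $U\cap\mathbb Z^N$ in this norm is

$$\phi_s(U)=f(U)^{-1}\sqrt{1+\lambda^{2(N-s)}|z_U|^2}.$$

By Eq. (1), $\phi_s$ has a largest minimizer $U_s$. Covolumes of quotients decrease with the norm, so for $s<t$,

$$\frac{\phi_t(U_s+U_t)}{\phi_t(U_t)}\le\frac{\phi_t(U_s)}{\phi_t(U_s\cap U_t)}\le\frac{\phi_s(U_s)}{\phi_s(U_s\cap U_t)}\le1.$$

Hence $U_s\subseteq U_t$. From $\phi_s(U_s)\le\phi_s(\mathbb R^N)\le\sqrt2\lambda^{-s}$ we obtain

$$f(U_s)\ge\lambda^s/\sqrt2,\qquad |z_{U_s}|\le\sqrt2\,\lambda^{-N}f(U_s).\tag{9}$$

In particular, $U_N=\mathbb R^N$ and all $H(U_s)\le q^N$.

We next show that $U_s$ is spanned by vectors $w\in W$ with $|w\cdot z|\le p\lambda^{s-N}$. Let $L=U_s\cap\mathbb Z^N$ have rank $j\ge1$ and carry the norm $\|\cdot\|_s$. Its dual is sparse, by minimality. Poisson summation and (A) give $\rho_T(L)\le\frac32\,3^{-j}\rho_{3T}(L)$. For a sublattice $L'$ of lower rank, Poisson summation also gives

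$$\rho_{3T}(L')\le3^{j-1}\rho_T(L')\le3^{j-1}\rho_T(L)\le\tfrac12\rho_{3T}(L).$$

The $N$ coordinates of $w/\lambda$ and the functional $\lambda^{N-s-1}w\cdot z$ have norm at most 1. By (B), the points at which any of them exceeds $\ln^2n$ in absolute value carry a fraction $o(1)$ of $\rho_{3T}(L)$. Some point outside $L'$ therefore satisfies all the required bounds, which proves the spanning claim.

Put $U_{-1}=0$, and let $E$ be the chain formed by the distinct $U_s$. For $\dim U_{s-1}<k\le\dim U_s$, the claim and Eq. (9) give

$$\delta_k(\tilde v)\le\sqrt Np\,\lambda^{s-N}\le\sqrt{2N}\,p^2\lambda^{-N}f(U_{s-1}).$$

Consequently,

$$\prod_{k=1}^n\delta_k(\tilde v)\le(Nq)^{O(n)}\prod_l\big(\lambda^{-N}f(E_{l-1})\big)^{b_l}.$$

The extra factor on the right, corresponding to $k=N$, is at least $\lambda^{-N}/\sqrt2$ and has been compensated in $(Nq)^{O(n)}$. By Eqs. (4) and (9), the set of $v$ with a given chain has volume at most $N^{O(n)}\prod_l(\lambda^{-N}f(E_l))^{b_l}$.

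Multiply these two bounds. Since $\sum_lb_l(\dim E_{l-1}+\dim E_l)=N^2$, Eq. (8) becomes

$$\kappa\le(Nq)^{O(n)}\lambda^{-N^2}\Sigma_N .$$

As $q\to\infty$, Lemma 3 completes the proof. ∎

For bounded $p$, even a loss of $C^{n^2}$ would change the exponent, so a different argument is needed.

**Lemma 6.** *Let $n\to\infty$ and $\ln q\le(\ln n)^{1/4}$. Draw $w_1,\dots,w_n$ independently from $r$, and put $Z_k=q^Nr(\operatorname{span}(w_1,\dots,w_k))$. If $\mathcal I$ is the event that the vectors are linearly independent, then*

$$\mathbb E\Big[\mathbf 1_{\mathcal I}\prod_{k=0}^{n-1}Z_k\Big]\le q^{o(n^2)}.$$

**Proof.** Use the $w_k$ as the columns of a matrix. On $\mathcal I$, some permutation of the rows makes all leading square blocks invertible. At the cost of a factor $N!$, we may restrict the expectation to the event that these blocks are invertible. We will reveal the rows one at a time.

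*Step 1: a potential.* Fix $k$ such that the leading $k\times k$ block is invertible. For $i\ge k$, let $A_i$ be the leading $i\times k$ block. Consider the lattice

$$L_i=\{c\in\mathbb R^k:A_ic\in\mathbb Z^i\}$$

with norm $|A_ic|$. For a rational subspace $U\subseteq\mathbb R^k$, the covolume of $L_i\cap U$ is $H_i(U)=H(A_iU)$. If $\alpha\in\mathbb Z^k$ is the next row, then

$$H_i(U)\le H_{i+1}(U),\qquad H_i(U\cap\alpha^\perp)\le H_{i+1}(U).\tag{10}$$

The first inequality holds because the lattice shrinks and the norm grows. The second is Eq. (1) applied to $A_{i+1}U$ and the last coordinate hyperplane.

Put $\lambda=p\ln^2n$ and $R=e^{\sqrt{\ln n}}$, and define

$$G_i(U)=\frac{(2\lambda)^{\dim U}}{H_i(U)},\qquad \Psi_i=\max_UG_i(U).$$

The sequence $\Psi_i$ is nonincreasing and lies in $[1,(2\lambda)^n]$. Call row $i+1$ *quiet* if $\Psi_{i+1}\ge\Psi_i/R$. At most $n\ln(2\lambda)/\ln R=o(n)$ rows are not quiet.

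Using only the first $i$ rows, choose $U_i$ maximizing $\lambda^{\dim U}/H_i(U)$. Write $j_i=\dim U_i$.

*Step 2: the dimension $j_i$ controls $Z_k$.* By maximality, the quotient $L_i/(L_i\cap U_i)$, scaled by $1/\lambda$, is sparse. By (A), the points of $L_i$ of norm at most $p\sqrt N$ occupy at most

$$\tfrac32\exp(\pi T^2p^2N/\lambda^2)=e^{o(n)}$$

cosets of $U_i$. By Eq. (5), the first $i$ coordinates of a fresh vector drawn from $r$ therefore lie in $A_i\mathbb R^k$ with probability at most $e^{o(n)}q^{j_i-i}$. They have at most one completion in the span of $w_1,\dots,w_k$, which has probability at most $q^{i-N}$. Hence

$$Z_k\le e^{o(n)}q^{j_i}\qquad(i\ge k).\tag{11}$$

*Step 3: quiet rows are unlikely.* Suppose that row $i+1$ is quiet. Intersect a maximizer of $G_{i+1}$ with $\alpha^\perp$. By Eq. (10), this gives $U'\subseteq\alpha^\perp$ with $G_i(U')\ge\Psi_i/(2\lambda R)$. For $U''=U_i\cap U'$, Eq. (1) gives

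$$G_i(U'')\ge\frac{G_i(U_i)\,G_i(U')}{G_i(U_i+U')}\ge\frac{G_i(U_i)}{2\lambda R}.\tag{12}$$

Let $M$ be the dual of $L_i\cap U_i$, scaled by $\lambda$. It is determined by the first $i$ rows, and it is sparse by the maximality of $U_i$. Let $t=j_i-\dim U''$. By Eq. (12), the annihilator of $U''$ in $M$ has rank $t$ and covolume

$$\lambda^tH_i(U'')/H_i(U_i)\le2\lambda R\,2^{-t}.$$

Sparseness forces $t\le\log_2(2\lambda R)=O(\sqrt{\ln n})$. All nonzero vectors of $M$ have norm at least 1. By Minkowski's second theorem, the annihilator contains $t$ linearly independent vectors of norm at most $2\lambda R\,t^{t/2}=n^{o(1)}$. The restriction of $\alpha$ to $U_i$ lies in their span.

By (A), there are only $\exp(n^{o(1)})$ possible spans of this kind. Each confines $\alpha$ to a subspace of codimension $j_i-t$. Eq. (5) now gives

$$\Pr(\text{row }i+1\text{ is quiet}\mid\text{first }i\text{ rows})\le e^{o(n)}q^{-j_i}.\tag{13}$$

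The error terms in Eqs. (11) and (13) are uniform in $i$, $k$ and the matrix.

*Step 4: combining the values of $k$.* Fix a small $\varepsilon>0$ and put $b=\lceil\varepsilon n\rceil$. Let $\mathcal K$ consist of the positive multiples $k$ of $b$ with $k+b\le n$. Since $1=Z_0\le Z_1\le\dots\le q^N$,

$$\prod_{k=0}^{n-1}Z_k\le q^{2bN}\prod_{k\in\mathcal K}Z_k^{\,b}.$$

Assign rows $k+1,\dots,k+b$ to $k\in\mathcal K$. These groups are disjoint. For a row $i+1$ assigned to $k$, put $Y_{i+1}=q^{j_i}$ if the leading $k\times k$ block is invertible and the row is quiet for $k$. Otherwise put $Y_{i+1}=1$.

Use Eq. (11) for quiet rows and $Z_k\le q^N$ for the $o(n)$ others. Since $|\mathcal K|\le1/\varepsilon$, we obtain, on the event under consideration,

$$\prod_{k\in\mathcal K}Z_k^{\,b}\le q^{o(n^2)}\prod_iY_{i+1}.$$

The variable $Y_{i+1}$ depends only on the first $i+1$ rows. By Eq. (13), its expectation given the first $i$ rows is at most $e^{o(n)}$. Thus $\mathbb E\prod Y_{i+1}\le e^{o(n^2)}$. The expectation in the lemma is at most $q^{(2\varepsilon+o(1))n^2}$, and $\varepsilon$ is arbitrary. ∎

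**Lemma 7.** *If $n\to\infty$ and $\ln q\le(\ln n)^{1/4}$, then $\kappa\le q^{-(1-o(1))n^2}$.*

**Proof.** For linearly independent $w_1,\dots,w_n\in W$, let $V_k$ be the span of the first $k$. Call this sequence a *certificate* for a confused pair if

$$|w_k\cdot(\tilde x+\tilde y)|\le12Np\,r(V_{k-1})\qquad(1\le k\le n).$$

Give it the weight $\prod r(w_k)/r(V_{k-1})$. Summing first over $w_n$, then over $w_{n-1}$, and so on, Lemma 2 shows that the certificates of each pair have total weight at least 1.

By Eq. (3) and Lemma 1, the pairs with a given certificate have measure at most $(Nq)^{O(n)}\prod r(V_{k-1})^2$. Therefore

$$\kappa\le(Nq)^{O(n)}\sum_{w_1,\dots,w_n}\prod_{k=1}^nr(w_k)\,r(V_{k-1})=(Nq)^{O(n)}q^{-nN}\,\mathbb E\Big[\mathbf 1_{\mathcal I}\prod_{k=0}^{n-1}Z_k\Big],$$

where the sum is over linearly independent sequences. Apply Lemma 6. ∎

**Proposition 1.** *Fix $\varepsilon>0$ and let $n+p\to\infty$ in any manner. Draw $m$ patterns independently and uniformly from $[-1/2,1/2]^n$.*

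*(i) If $m\le(p+1)^{(1-\varepsilon)n(n+1)/2}$, then with probability tending to one, every labelling is realized by a network of range $p$. This remains true for any independent patterns in $Q$ whose densities are uniformly bounded by $(p+1)^{o(n^2)}$.*

*(ii) If $m\ge(p+1)^{(1+\varepsilon)n(n+1)/2}$ and the labels are independent fair bits, then with probability tending to one, no network of range $p$ realizes them.*

**Proof.** We claim that $\kappa\le q^{-(1-o(1))nN}$. By passing to subsequences, we may assume that Lemma 5 applies, that Lemma 7 applies, or that $n$ is fixed and $p\to\infty$.

In the last case, the flags in Lemma 4 have $D_k\le(\sqrt Np)^n\le q^N$ for large $p$. A flag has $\omega(F)=\prod D_k^{-2}$. Eqs. (3) and (7) and Lemma 3 give

$$\kappa\le\sum_F(\operatorname{vol}B_F)^2\le C_np^{-nN}\Sigma_N=q^{-(1-o(1))nN}.$$

This proves the claim. In (i), the expected number of confused pairs is at most $m^2q^{o(n^2)}\kappa\to0$.

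For (ii), note that $n!=q^{o(nN)}$. By Eq. (2), $m\operatorname{vol}\Delta\to\infty$. The probability that $\Delta$ misses one of the classes is at most $2\exp(-m\operatorname{vol}\Delta/2)\to0$. ∎

### 5.2. A statistical view

We now fix $n$ and determine the exact asymptotics. Let $dF$ be the rotation invariant probability measure on real flags. Define the continuous functions

$$h_k(F)=\max\{u\cdot e_k:\ u\in V_k,\ \|u\|_\infty\le1\}\in[1,\sqrt N].$$

Let $g_0,g_1\ge0$ be continuous on $\mathbb R^n$ and vanish outside $Q$. If there is a point $x_F\in Q$ with $\tilde x_F\perp V_n$, put

$$\Phi(F)=\frac{2^n}{(n!)^2}\,g_0(x_F)g_1(x_F)\,|\tilde x_F|^{2N}\prod_{k=1}^nh_k^{-2k}.$$

Otherwise put $\Phi(F)=0$. This function is continuous. For a rational flag $F$, let $I(F)$ be the integral of $g_0(x)g_1(y)$ over the confused pairs with $F(\tilde x+\tilde y)=F$.

**Lemma 8.** *Uniformly over rational flags, as $\max_ka_k/p\to0$,*

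$$I(F)=(\ell_1\cdots\ell_n)^2\,(\Phi(F)+o(1)).$$

**Proof.** By compactness, it suffices to treat a sequence along which the vectors $e_k$ converge. Eq. (7) gives $\ell_{k-1}/\ell_k\to0$, and $\ell_N=1$. By Lemma 4, all contributing pairs lie in $B_F\times B_F$. If the limit flag has no point $x_F$ in $Q$, then $B_F$ is eventually empty and $\Phi(F)\to0$.

Otherwise, orient $e_N$ so that its first coordinate is positive. Write $\tilde x$ as a positive multiple of

$$X(\tau)=\sum_{k=1}^N\ell_k\tau_ke_k,\qquad \tau_N=1.$$

The coordinates $\tau$ are bounded on $B_F$. On bounded sets of $\tau$, we have $x-x_F\to0$ and

$$dx=(1+o(1))\,|\tilde x_F|^N\ell_1\cdots\ell_n\,d\tau.$$

For $w\in W\cap(V_k\setminus V_{k-1})$, the number $c=w\cdot e_k/a_k$ is a nonzero integer. By Eq. (7), uniformly in $w$,

$$w\cdot X(\tau)=c\,a_k\ell_k\big(\tau_k+s\tau_{k-1}+o(1)\big),\qquad s=\frac{w\cdot e_{k-1}}{cp}.\tag{14}$$

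For $k=1$, the term containing $s$ is absent, and $c=1$ is attained by $w=a_1e_1$.

For $k\ge2$, the vector $w-ca_ke_k$ lies in $V_{k-1}$ and has maximum norm at most $p+|c|a_k$. Hence $|s|\le h_{k-1}+o(1)$. Conversely, every $s$ with $|s|<\lim h_{k-1}$ is approached with $c=1$. To see this, choose $u\in V_{k-1}$ with $u\cdot e_{k-1}=s$ and $\|u\|_\infty\le|s|/h_{k-1}$. Take an integer vector $w\in V_k$ with $c=1$, and adjust its coordinates along $e_{k-1},\dots,e_1$ in turn by lattice vectors. This gives $|w-pu|\le a_1+\dots+a_k=o(p)$, so eventually $w\in W$.

Using the limiting values of $h_k$, consider the region

$$0<h_k|\tau_k|<|\tau_{k+1}|\qquad(1\le k\le n).$$

It consists of $2^n$ open simplexes, one for each choice of signs. Each has volume $(n!\prod h_k^k)^{-1}$.

If $\tau,\tau'$ lie in the same simplex, Eq. (14) shows that the corresponding patterns are eventually confused. Their sum $z=\tilde x+\tilde y$ is a multiple of $X(\tau'')$ for some $\tau''$ on the segment between $\tau$ and $\tau'$. The minimum of $|w\cdot z|$ over $W\cap(V_k\setminus V_{k-1})$ therefore has exact order $a_k\ell_k$. Since $a_k\ell_k/(a_{k+1}\ell_{k+1})=a_k/p\to0$, we eventually have $F(z)=F$.

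Almost every other pair is eventually separated. If some $\tau_k,\tau'_k$ have opposite signs, use $s=0$. If all signs agree, then for some $k$ the ratios $\tau_k/\tau_{k-1}$ and $\tau'_k/\tau'_{k-1}$ differ, and one has absolute value below $h_{k-1}$. Choose an admissible $s$ with $-s$ strictly between them.

Dominated convergence now gives the formula. ∎

**Lemma 9.** *Let $\varphi\ge0$ be continuous on real flags, and let $P\subset[0,\infty)^n$ be a compact polytope. Put $u(F)=(\ln D_k/\ln p)_{k=1}^n$. As $p\to\infty$,*

$$\frac1{(\ln p)^n}\sum_{u(F)\in P}\frac{\varphi(F)}{(D_1\cdots D_n)^2}\longrightarrow c_N\operatorname{vol}P\int\varphi\,dF.$$

**Proof.** Let $\mu_s$ give each rational flag the mass $\prod s_kD_k^{-2-s_k}$. The Jacobian of $g\in SL_N(\mathbb R)$ acting on flags is the continuous function

$$J_g(F)=\prod_{k=1}^n\big(D_k(g,F)/D_k\big)^{-2}.$$

By (C), $\int J_g\,d\mu_s\to c_N=c_N\int J_g\,dF$ as $s\to0^+$. In particular, the total masses are bounded.

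The functions $J_g$ span a dense subspace of the continuous functions, by the following classical argument (cf. Furstenberg, 1963). If a signed measure annihilates them, so does each of its smoothings by rotations. The continuous density $\psi$ of such a smoothing satisfies $\int\psi(g^{-1}F)\,dF=0$ for all $g$. Powers of a suitable matrix attract almost every flag to any prescribed flag. Hence $\psi=0$, and the measure vanishes.

It follows that $\mu_s\to c_N\,dF$ weakly. Taking $s=\sigma/\ln p$ with $\sigma\in(0,\infty)^n$, we get

$$\frac1{(\ln p)^n}\sum_F\frac{\varphi(F)\,e^{-\sigma\cdot u(F)}}{(D_1\cdots D_n)^2}\longrightarrow\frac{c_N}{\sigma_1\cdots\sigma_n}\int\varphi\,dF.$$

The right side is the Laplace transform of a constant multiple of Lebesgue measure on $[0,\infty)^n$. The continuity theorem for Laplace transforms gives the result. ∎

Let $\langle\cdot\rangle_x$ denote the rotation invariant average over flags with $V_n=\tilde x^\perp$, and define

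$$\gamma_n(x)=\frac{2^n(n+1)^{n-1}\,|\tilde x|^{n+1}}{(n!)^3\,\zeta(n+1)\,\xi(2)\cdots\xi(n)}\Big\langle\prod_{k=1}^nh_k^{-2k}\Big\rangle_x .\tag{15}$$

**Proposition 2.** *Fix $n\ge1$. Let $f_0,f_1\ge0$ be Riemann integrable on $[-1/2,1/2]^n$, with $\int(f_0+f_1)=1$ and $\int f_0f_1>0$. Draw $m$ labelled patterns independently, where $f_i(x)$ is the joint density of position $x$ and label $i$. Let $p^*$ be the least range in which the problem is solvable. Put*

$$\Theta=\int\gamma_nf_0f_1,\qquad \beta_m=\left[\Theta\,m^2\left(\frac{2\ln m}{n(n+1)}\right)^{n}\right]^{1/(n(n+1))}.$$

*Then, for every $t>0$,*

$$\lim_{m\to\infty}\Pr(p^*\le t\beta_m)=\exp\big(-t^{-n(n+1)}\big).$$

**Proof.** We first evaluate $\sum_FI(F)$, which is the integral of $g_0(x)g_1(y)$ over all confused pairs. With $u_0=0$, put

$$P_\theta=\{u\in[0,\infty)^n:\ u_k-u_{k-1}\le\theta\text{ for all }k\}.$$

The substitution $y_k=\theta-u_k+u_{k-1}$ turns it into $\{y\ge0:\ y_1+\dots+y_k\le k\theta\text{ for all }k\}$. This polytope has volume $\theta^nN^{n-1}/n!$ (Stanley & Pitman, 2002).

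Fix a small $\eta>0$. By Lemma 4, for large $p$ only flags with $u(F)\in P_{1+\eta}$ contribute, and each has $I(F)=O((\ell_1\cdots\ell_n)^2)$. By Eq. (7) and Lemma 9, those outside $P_{1-\eta}$ contribute $O(\eta)\,p^{-nN}(\ln p)^n$. Lemma 8 applies uniformly to the others. Using Lemma 9 again and letting $\eta\to0$ gives

$$\frac{p^{nN}}{(\ln p)^n}\sum_FI(F)\longrightarrow c_N\frac{N^{n-1}}{n!}\int\Phi\,dF=\int\gamma_ng_0g_1 .$$

For the last equality, a uniformly random line through the origin of $\mathbb R^N$ passes through $\tilde x$ with density $\pi^{-N/2}\Gamma(N/2)|\tilde x|^{-N}$ in $x$.

Approximate $f_0,f_1$ from above and below by continuous functions. The integral $K$ of $f_0(x)f_1(y)$ over confused pairs then satisfies

$$K\sim\Theta\,\frac{(\ln p)^n}{p^{nN}}.\tag{16}$$

By Lemma 4 and the three-pattern form of Eq. (3), three independent patterns are mutually confused with probability

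$$O\Big(p^{-3nN/2}\sum_F(D_1\cdots D_n)^{-3}\Big)=O(p^{-3nN/2}),$$

where the series converges by (C).

Apply (D) to the events that a given pair is confused and has opposite labels. Take as its neighborhood the pairs sharing a pattern with it. We obtain

$$\big|\Pr(p^*\le p)-e^{-m(m-1)K}\big|=O\big(m^3K^2+m^3p^{-3nN/2}\big).$$

For $p=\lfloor t\beta_m\rfloor$, we have $\ln p\sim2\ln m/(nN)$, so $m(m-1)K\to t^{-nN}$. Moreover, $m=O(p^{nN/2}(\ln p)^{-n/2})$, so the error tends to zero. ∎

## 6. Discussion

For $n=1$, we have $h_1=|\tilde x|$, and Eq. (15) gives $\gamma_1=12/\pi^2$. Eq. (16) thus recovers the classical asymptotic for Farey intervals. In the plane, $\gamma_2(0)=7/(4\zeta(2)\zeta(3))$, and the required range has order $(m\ln m)^{1/3}$. The minimum distance bound has order $m$ there. A gap of the kind seen in Draghici's experiments is therefore to be expected.

For ternary weights in high dimension, the equal-volume estimate of Section 4 would predict $3^{n^2/2}$ patterns. The true capacity is $2^{(1/2+o(1))n^2}$, so a weight contributes $\log_2(p+1)$ bits to the exponent although it stores $\log_2(2p+1)$ bits.

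Proposition 1(i) also applies to data that are not uniform. Start with arbitrary patterns in $[-1/2,1/2]^n$ and perturb each independently within a centered cube of side $(p+1)^{-o(n)}\le1$. Up to the stated capacity, every labelling is then realizable with high probability.

The results concern existence only. They give no efficient way to find the separating hyperplanes and place no limit on the number of neurons. They assume step activations and no connections that skip layers. When the classes do not overlap, $\Theta=0$ and Proposition 2 does not apply. The exact law in that case remains open.

## 7. Conclusions

For uniform patterns with random labels, strictly layered threshold networks with integer weights in $[-p,p]$ have capacity $(p+1)^{(1+o(1))n(n+1)/2}$ as $n+p\to\infty$. The exponent is determined by one explicit large cell. In a fixed dimension, cells associated with rational flags contribute a further logarithmic factor and determine the limit law of the required range for overlapping classes. Such problems need asymptotically $1/(n+1)$ of the bits per weight prescribed by the minimum distance.
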